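\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[hidelinks]{hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{openquestion}[theorem]{Open Question}
\newcommand{\cc}[1]{\textsf{#1}}
\newcommand{\oP}{\mathcal P}
\newcommand{\oN}{\mathcal N}
\newcommand{\topic}[1]{\medskip\noindent\textsc{#1}:}

\title{Quantum Subtraction Games:\\ Complexity Leaps from a Classical Start}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A subtraction game is \textsc{Nim} with a prescribed set $S$ of allowed move sizes. We study its quantum lift, in the framework of Dorbec and Mhalla, when play starts from \emph{two ordinary piles} with no superposition on the board. We prove three leaps in complexity.
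\begin{itemize}
\item \textbf{From \cc{P} to \cc{PSPACE}}: With unary piles and $S$ listed in the input, the classical game is polynomial-time solvable and the quantum game is \cc{PSPACE}-complete.
\item \textbf{From \cc{P} to \cc{EXPSPACE}}: With binary piles and $S$ given by a circuit, the quantum game is \cc{EXPSPACE}-complete. It remains so on a family of instances whose classical game is polynomial-time solvable at every position.
\item \textbf{A Single Game}: There is one polynomial-time decidable set $S$, whose complement has density zero, for which the positions $(x,5)$ with $x$ in binary are classically polynomial-time solvable and quantumly \cc{EXPTIME}-complete.
\end{itemize}
The first two results hold in all five quantum flavors, and the third in flavor $D$. All hold for every superposition width at least two. They answer questions of Burke, Ferland, and Teng on subtraction games with a classical start and on quantum leaps over \cc{PSPACE}. In each construction the second pile admits at most two moves. We also determine exactly which subtraction games change outcome in flavor $D$. The complexity of \textsc{Quantum Nim} itself from a classical start remains open.
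\end{abstract}

\section{Introduction}

In a \emph{subtraction game}, two players alternately remove pebbles from one of several piles. The number removed must belong to a set $S$ of positive integers, and a player who cannot move loses. \textsc{Nim} is the case where every size is allowed. By the Sprague--Grundy theorem, each pile $x$ can be evaluated on its own, and two piles lose for the next player exactly when their nim-values $g(x)$ are equal \cite{WW}. This paper shows how badly that independence fails when moves can be superposed.

\subsection{Quantum Extension of Subtraction Games}

\topic{Quantum Play}
We use the framework of Dorbec and Mhalla \cite{DM} with the terminology of Burke, Ferland, and Teng \cite{BFT20}. A quantum position is a nonempty set of classical positions, its \emph{realizations}. A move is a set of at most $w$ classical moves, each feasible in some realization, where $w\ge2$ is the \emph{superposition width}. The next position consists of all results of applying one of these moves to a realization in which it is feasible. A \emph{classical start} has a single realization.

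The five \emph{flavors} $A,B,C,C',D$ differ only in when a move may consist of a single classical move. Flavor $D$ always allows this and flavor $A$ never does. The others allow it under conditions on the current realizations.

\topic{An Example of Quantum Memory}
Start from $(m,5)$ with $m$ large. Superposing ``take $100$ from the first pile'' with ``take $5$ from the second'' gives $\{(m,0),(m-100,5)\}$. Superposing ``take $30$ from the first'' with ``take $2$ from the second'' then gives
\[
\{(m-30,0),\ (m-100,3),\ (m-130,5)\}.
\]
Suppose that, after some classical moves on the first pile, a player takes $3$ from the second pile. The leading realization collapses, and the largest first pile drops by $100-30=70$. This happens whether or not $70$ is an allowed size. The size of the drop reveals a move made arbitrarily long before.

\subsection{Highlights and Organization of the Paper}

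Burke, Ferland, and Teng \cite{BFT20,BFT22} showed that quantum moves can make tractable games intractable. They proved that \textsc{Quantum Nim} is $\Sigma_2$-hard and that \textsc{Quantum Undirected Geography} is \cc{PSPACE}-complete. In both results, however, the hard instance is written into an initial superposition. The same is true of their \cc{PSPACE}-completeness theorem for \textsc{Demi-Quantum Boolean Nim} \cite{BFT21}. We address two questions from \cite[Sections 1.2 and 8.1]{BFT20}.
\begin{itemize}
\item \textbf{Classical Starts}: \emph{Do quantum subtraction games stay tractable when play begins at an ordinary position?}
\item \textbf{Beyond Polynomial Space}: \emph{Can the quantum lift carry a game in \cc{PSPACE} outside \cc{PSPACE}?}
\end{itemize}

\topic{Quantum Leaps on Two Piles}
With unary piles and $S$ part of the input, two piles already give a \cc{PSPACE}-complete quantum game from a classical start (Theorem~\ref{thm:unary}). With binary piles and succinctly described sets $S$, we obtain a polynomial-time solvable ruleset whose quantum lift from a classical start is \cc{EXPSPACE}-complete, and hence provably outside \cc{PSPACE} (Theorem~\ref{thm:binary}). Both results hold for all flavors and widths.

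\topic{A Leap in a Single Game}
The instance need not be encoded in the rules. We construct one polynomial-time decidable set $S$ that omits only $O(x^{1/25})$ of the first $x$ sizes. Its positions $(x,5)$, with $x$ in binary, are classically easy and are \cc{EXPTIME}-complete in flavor $D$ (Theorem~\ref{thm:fixed}).

\topic{Forcing the Superposition}
From a classical start, the players must be made to build the hard superposition themselves. We choose $S$ so that the first pile has to follow a path in a prescribed graph (Section~\ref{sec:nodes}). The first player's only possible winning opening is a move like the first one in the example, which we call a \emph{plug}. Later moves can then be stored in the superposition, and one of them can be recalled at the end (Section~\ref{sec:memory}). The main difficulty is that she may choose almost any size for the plug. We give her opponent three copies of the graph and show that, for each plug, some copy gives her no unintended win.

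\topic{When Quantumness Matters}
The second pile in our constructions admits at most two moves. In flavor $D$ this is optimal, since a second pile admitting at most one move gives the classical outcome. We also show that flavor $D$ changes some outcome of a subtraction game exactly when some pile has nim-value $2$ (Section~\ref{sec:matters}).

\topic{Other Related Work}
Undecidability and exponential lower bounds are known for classical \emph{vector} subtraction games, where one move changes several piles \cite{LW,GV}. Our classical moves change one pile, and the classical versions of our instances are easy. Games that forbid finitely many sizes are studied in \cite{Siegel,SS}. The idea of prescribing losing positions through the choice of a subtraction set appears in the theory of invariant games \cite{LHF}. Scholten, Westerbaan, and Samardjiska \cite{SWS} study a different, unitary model, in which quantum moves do not improve the outcome against perfect play.

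\section{Two Piles and Their Quantum Lift}\label{sec:lift}

A position is in $\oP$ if the player to move loses, and in $\oN$ otherwise. We work in flavor $D$ unless another flavor is named.

A realization is \emph{dominated} if another realization is at least as large in both coordinates. Any sequence of moves feasible in the smaller one is feasible in the larger one, so dominated realizations can be deleted. In particular, among superposed moves on the same pile only the smallest matters. These are the covering arguments of \cite[Theorem 3 and Corollary 5]{DM}.

For every width $w\ge2$, we may therefore write a move as $[a,t]$ with $a,t\in S\cup\{\infty\}$. It replaces each realization $(x,y)$ by those of $(x-a,y)$ and $(x,y-t)$ that are nonnegative. It is legal if some realization remains. If one of its components is feasible nowhere, it acts as a classical move. A component larger than the corresponding starting pile is written as $\infty$.

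After moves $[a_1,t_1],\dots,[a_q,t_q]$ from $(m,n)$, the realizations are the nonnegative pairs
\begin{equation}\label{eq:history}
\Bigl(m-\sum_{j\notin J}a_j,\ \ n-\sum_{j\in J}t_j\Bigr),\qquad J\subseteq\{1,\dots,q\}.
\end{equation}
The \emph{top} of a position is the largest first coordinate of a realization.

To pass to other flavors we give each move a twin, an idea from \cite[Section 5]{BFT20}.

\begin{lemma}[Changing Flavors]\label{lem:flavor}
Let $m,n\ge1$, $K=\max(m,n)+1$, and $S'=\{Ks,Ks+1:s\in S\}$. In every flavor and for every width $w\ge2$, the position $(Km+K-1,\,Kn+K-1)$ with set $S'$ has the same outcome as $(m,n)$ with set $S$ in flavor $D$.
\end{lemma}

\begin{proof}
Call a pile \emph{padded} if it equals $Kx+r$ with $0\le x\le r<K$, and project it to $x$. On such a pile, the move $Ks$ or $Ks+1$ is feasible exactly when $s\le x$. The result is a padded pile projecting to $x-s$. Hence every legal move with $S'$ projects to a legal move of flavor $D$ with $S$.

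Conversely, a move $[a,t]$ with both components feasible is the projection of the superposition of $Ka$ and $Kt$ on the respective piles. A classical move $s$ is the projection of the superposition of $Ks$ and $Ks+1$ on one pile. These width-two moves are legal in every flavor. The claim follows by induction on the game tree.
\end{proof}

\section{\textsc{Nim} with Forbidden Sizes}\label{sec:nodes}

Fix an integer $\mu\ge2$, which will be the smallest allowed size. The second pile starts at
\[
n=3\mu-1,
\]
so it admits at most two moves. A pile is \emph{dead} if it lies in $[0,\mu)$ and \emph{single} if it lies in $[\mu,2\mu)$. All intervals are intervals of integers.

\subsection{Node Systems}

\begin{definition}[Node System]
A \emph{node system} is a finite or infinite directed graph whose vertices, called \emph{nodes}, are positive multiples of $4\mu$. Every arc $(v,v')$ has positive \emph{length} $v-v'$. The nodes are divided into Left and Right nodes, every arc joins the two classes, and every Right node has an outgoing arc. We also require:
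\begin{enumerate}
\item[(N1)] If $v,v'$ are nodes and $v-v'$ is the length of some arc, then $(v,v')$ is an arc.
\item[(N2)] No difference of two nodes, including $0$, is within $60\mu$ of a node.
\end{enumerate}
The \emph{subtraction set} $S$ of the system consists of all positive integers except those below $\mu$, those in a \emph{window} $(v-\mu,v]$ of a node $v$, and the differences $v-v'$ of nodes such that $(v,v')$ is not an arc.
\end{definition}

A pile is \emph{closable} if it has a move to a dead pile.

\begin{lemma}[Allowed Sizes]\label{lem:sizes}
The subtraction set of a node system has the following properties.
\begin{enumerate}
\item[(a)] It contains $[\mu,4\mu)$ and every $s\ge\mu$ whose residue modulo $4\mu$ lies in $[1,3\mu]$.
\item[(b)] A pile $x\ge\mu$ is closable if and only if it is not a node.
\item[(c)] There is a move from a node $v$ to a node $v'$ if and only if $(v,v')$ is an arc.
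\end{enumerate}
\end{lemma}

\begin{proof}
Differences of nodes are multiples of $4\mu$. Windows avoid the residues $[1,3\mu]$ and, by (N2), lie above $59\mu$. This gives (a). Part (c) follows from (N1) and (N2).

For (b), the sizes that would close a node form its window. Now let $x\ge\mu$ not be a node. If $x\in S$, remove $x$. If $x$ lies in the window of $v$, remove $v-\mu$. Otherwise $x$ is a difference of nodes. Then $x-1\in S$ by (N2), and removing $x-1$ leaves the dead pile $1$.
\end{proof}

The classical game depends on the graph only through its set of Left nodes. The shift by $\mu$ below is a form of Ferguson's pairing property \cite{Ferguson}.

\begin{lemma}[Classical Solution]\label{lem:classical}
For $y\le n$, the classical position $(x,y)$ is in $\oP$ if and only if $x-\mu\lfloor y/\mu\rfloor$ is a dead pile or a Left node.
\end{lemma}

\begin{proof}
Let $\Pi$ consist of the dead piles and the Left nodes. By Lemma~\ref{lem:sizes}, no move joins two members of $\Pi$, and every other pile has a move into $\Pi$.

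Put $\Pi_i=\Pi+i\mu$ for $i=0,1,2$. These sets are disjoint because $\mu,2\mu\in S$, and together they cover $[0,3\mu)$. No move joins two members of $\Pi_i$, and every $x\ge i\mu$ outside $\Pi_i$ has a move into $\Pi_i$. By induction on $x$, for each $i\le2$ we have $g(x)=i$ exactly when $x\in\Pi_i$. In particular $g(y)=\lfloor y/\mu\rfloor$, and the claim follows.
\end{proof}

\subsection{Quantum Endgames}

\begin{lemma}[Closing]\label{lem:close}
Suppose the top $X$ of a position is neither dead nor a node, and every realization $(x,y)$ with $x>X-\mu$ has $y$ dead. Then the position is in $\oN$.
\end{lemma}

\begin{proof}
Make a classical move that takes $X$ to a dead pile. Its size exceeds $X-\mu$, so both piles are dead in every surviving realization.
\end{proof}

\begin{lemma}[Small Losing Positions]\label{lem:small}
A classical position with two single piles is in $\oP$. So is $\{(r,p),(r-\mu,n)\}$ in each of the following cases:
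\begin{enumerate}
\item[(i)] $p=2\mu-1$ and $r\in[2\mu,3\mu)$;
\item[(ii)] $p\in[\mu,2\mu-2]$ and $r\in[3\mu,4\mu)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Every play from two single piles lasts exactly two moves.

A move $[a,t]$ from $\{(r,p),(r-\mu,n)\}$ leaves the nonnegative pairs among
\[
R_1=(r-a,p),\quad R_2=(r-\mu-a,n),\quad R_3=(r,p-t),\quad R_4=(r-\mu,n-t).
\]
We give a winning classical reply in every case. All replies have sizes in $[\mu,4\mu)$.

If $R_3$ is present, remove $r$ from the first pile. If $R_2$ is present and its first pile is dead, remove $n$ from the second pile. Either reply ends the game. Assume from now on that neither applies. In particular $t>p$.

Suppose $R_2$ is present. Its first pile is then single, and we are in case (ii). Both $p$ and $n-t$ are at most $2\mu-2$. Removing $2\mu-1$ from the second pile leaves only $(r-\mu-a,\mu)$, which has two single piles.

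Suppose $R_2$ is absent. Then the first pile of $R_1$, if present, is dead. If $R_4$ is absent, removing $p$ from the second pile ends the game. If $R_4$ is present and $n-t$ is dead, removing $r-\mu$ from the first pile ends the game. Otherwise $n-t$ is single, which forces case (ii) because $t>p$. Removing $\mu$ from the first pile leaves only $(r-2\mu,n-t)$, which has two single piles.
\end{proof}

\begin{lemma}[A Single Second Pile]\label{lem:single}
Let $p$ be single, let $\mu\le a\le\infty$, and suppose $z-\mu,z-2\mu,z-3\mu\in S$. Then $\{(z,p),(z-a,n)\}$ is in $\oN$, where the second realization is omitted if $a>z$.
\end{lemma}

\begin{proof}
If $a>\mu$, removing $z-\mu$ from the first pile leaves only $(\mu,p)$. If $a=\mu$, remove $z-2\mu$ when $p=2\mu-1$, and remove $z-3\mu$ otherwise. Lemma~\ref{lem:small} applies in each case.
\end{proof}

\begin{lemma}[An Untouched Second Pile]\label{lem:untouched}
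In the quantum game, $(x,n)$ is in $\oN$ for $x<4\mu$ and in $\oP$ for $x\in[4\mu,5\mu)$.
\end{lemma}

\begin{proof}
For $\lfloor x/\mu\rfloor=0,1,2,3$, the moves $[\infty,n]$, $[\infty,\mu]$, $[\mu,\mu]$, $[\mu,\mu+1]$ respectively end the game or reach a position of Lemma~\ref{lem:small}.

Let $x\in[4\mu,5\mu)$. A move $[a,\infty]$ leads to the range just treated. Any other move leads to $\{(x,n-t),(x-a,n)\}$, possibly without the second realization. This is in $\oN$ by Lemma~\ref{lem:close} if $n-t$ is dead, and by Lemma~\ref{lem:single} if $n-t$ is single.
\end{proof}

\subsection{Plugs and Anchors}

Let play start at $(m,n)$, where $m$ is a node. A \emph{plug of size $c$} is a first move $[c,t_1]$ with $c\le m$ and $2\mu\le t_1\le n$. It produces $\{(m,d),(m-c,n)\}$ with $d$ dead. The next lemma treats positions of this shape.

\begin{lemma}[Bare Plug]\label{lem:bare}
Let $Y$ be a node, $d$ a dead pile, $c\ge\mu$, and $z=Y-c$. Suppose that $z$ is not a node, that $z-\mu,z-2\mu,z-3\mu\in S$, and that $S$ contains every member of $(z,z+\mu)$ that is at most $Y-\mu$. Then a move $[a,t]$ from $\{(Y,d),(z,n)\}$ leads to $\oN$, except possibly when $(Y,Y-a)$ is an arc and either $t=\infty$ or $a<c$.
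\end{lemma}

\begin{proof}
The move leaves the nonnegative pairs among $(Y-a,d)$, $(z-a,n)$, and $(z,n-t)$.

First let $t$ be finite and $a\ge c$. The top is $z$. If $n-t$ is dead, Lemma~\ref{lem:close} applies. If $n-t$ is single, then $(Y-a,d)$ is absent or dominated, and Lemma~\ref{lem:single} applies.

Now let $t=\infty$ or $a<c$. The top is $Y-a$, which is not dead because $Y$ is not closable. If it is a node, we are in the exceptional case. Otherwise Lemma~\ref{lem:close} applies unless $n-t$ is single and $0<c-a<\mu$. In that event $Y-a\in S$ by hypothesis, and removing $Y-a$ from the first pile leaves only $(0,d)$.
\end{proof}

Consider a position reached by a plug of size $c$ followed by moves $[a_2,t_2],\dots,[a_q,t_q]$. We say that it \emph{stands at} the node $Y$ if its top is $Y$ and $a_2,\dots,a_q$ are the successive arc lengths of a path from $m$ to $Y$. An \emph{anchor} is one of these later moves with $t_i=\mu$ and $a_i\le c-\mu$. The \emph{recall values} of the position are
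\[
Y-c+b,\qquad b\in\{0\}\cup\{a_j:2\le j\le q,\ t_j<\infty\}.
\]

\begin{lemma}[Anchored Plug]\label{lem:anchor}
Suppose a position stands at $Y$ and has an anchor. After any move $[a,t]$, the top is $Y-a$ or a recall value of that position. If the new top is neither dead nor a node, the new position is in $\oN$.
\end{lemma}

\begin{proof}
Use \eqref{eq:history}, with the new move numbered $q+1$. If there are realizations with $q+1\notin J$, their largest first coordinate is $Y-a$. If $q+1\in J$, then $1\notin J$ and $|J|\le2$, since $n<3\mu$. The first coordinate is then a recall value.

Let $i$ be the index of the anchor, and take a realization whose second pile is not dead. Its set $J$ has at most one element. If $i\notin J$, then $J\cup\{i\}$ gives a realization whose first coordinate is larger by $a_i\ge\mu$. If $J=\{i\}$, then $\{1\}$ gives one whose first coordinate is larger by $c-a_i\ge\mu$. Thus Lemma~\ref{lem:close} applies.
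\end{proof}

Consequently, if no recall value is dead or a node, every move either loses or produces a position standing at the head of an arc from $Y$.

\section{The Memory of a Superposition}\label{sec:memory}

We call the first player Left (she) and the second player Right (he).

\subsection{Scripts and Their Encoding}

\begin{definition}[Script]
A \emph{script} is a finite directed graph with layers $0,\dots,2k$, where $k\ge2$ and every arc goes from a layer to the next. Layer $0$ consists of one \emph{start vertex}. Left owns the even layers and Right owns the odd layers. Every Right vertex has an outgoing arc.

Some arcs are \emph{records}. Each record leaves a layer $2j$ with $1\le j\le\mu$ and is the only arc entering its head. Each vertex of the last layer has a \emph{list} of records.

A token moves from the start vertex along arcs chosen by the owner of its current vertex, until no arc is available. Left \emph{wins the script} if the token ends at a vertex of the last layer whose list contains a record that the token traversed. Otherwise Right wins.
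\end{definition}

\topic{The Graph}
For each record $\rho$, add a Right vertex $u_\rho$, a Left vertex $f_\rho$, the arc $(u_\rho,f_\rho)$, and an arc to $u_\rho$ from each vertex listing $\rho$. Take three disjoint \emph{copies} of the resulting graph. Add a Right vertex, the \emph{root}, with an \emph{entry arc} to each of the three start vertices. Finally, add an isolated Left vertex, the \emph{guard}.

\topic{The Generators}
The \emph{generators} of the script are a new symbol $A$, the root, and all vertices of the copies except the start vertices and the $f_\rho$. The root and $A$ belong to no copy. Define
\[
H_{2k}=3k+1,\qquad H_{2j+1}=H_{2j+2}+1,\qquad H_{2j}=H_{2j+1}+j+1\quad(0\le j<k).
\]
A generator in layer $i$ has \emph{height} $H_i$. The root has height $H_0$, and $A$ has height $3k$. If $\rho$ leaves layer $2j$, then $u_\rho$ has height $3k-j$.

\topic{The Numbers}
We encode a finite or infinite sequence of \emph{batches} at once. Each batch is a finite set of scripts, all scripts use the same $\mu$, and different scripts have different generators. Give the generators of a batch distinct indices in $[1,N]$ and put $B=200N^{15}$. Let $Z$ be a positive integer at least as large as the value of every generator in earlier batches. The generator with index $i$ and height $h$ receives the value
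\begin{equation}\label{eq:value}
400\mu Z\Bigl(hB^{16}+\sum_{e=0}^{15}i^eB^e\Bigr).
\end{equation}
With $U=400\mu ZB^{16}$, this value lies between $hU$ and $(h+\frac1{100})U$.

We identify generators with their values and write $m$ for the root of the script under discussion. Its guard is placed at $m-4\mu$, and its start vertices at $m-12\mu$, $m-28\mu$, and $m-48\mu$. These four vertices and the root form a \emph{cluster}. For a record $\rho=(\alpha,\beta)$ of a copy, put
\[
f_\rho=A-(\alpha-\beta).
\]
The heights give the following estimates within each script.
\begin{enumerate}
\item[(L1)] An arc leaving a Right vertex is an entry arc or has length within $U/10$ of $U$.
\item[(L2)] An arc leaving layer $2j$, for $0\le j<k$, has length within $U/10$ of $(j+1)U$. So does an arc into $u_\rho$ when $\rho$ leaves layer $2j$.
\item[(L3)] All vertices have positive values, $m>A$, and $A$ exceeds the sum of any two arc lengths by more than $\mu$.
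\end{enumerate}

\subsection{Avoiding Coincidences}

A \emph{form} is a formal integer combination of generators. Its \emph{weight} is the sum of the absolute values of its coefficients.

\begin{lemma}[Independence]\label{lem:forms}
A nonzero form of weight at most $16$ has a nonzero value.
\end{lemma}

\begin{proof}
Consider the last batch occurring in the form, and let $\varepsilon_i$ be the coefficient of its generator with index $i$. The power sums $\sigma_e=\sum_i\varepsilon_i i^e$, for $0\le e\le15$, satisfy $|\sigma_e|<B/12$. They do not all vanish, because a Vandermonde matrix is nonsingular. By \eqref{eq:value}, this batch contributes a nonzero multiple of $400\mu Z$. Earlier batches contribute at most $16Z$ in absolute value.
\end{proof}

All values of forms are multiples of $400\mu$. Hence an integer lies within $150\mu$ of the value of at most one form of weight at most $8$. When that form exists, we call it \emph{the form of the integer}.

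Dead piles and entry lengths have form $0$. Members of a cluster have form $m$. The vertex $f_\rho$ has form $A-\alpha+\beta$, and every other vertex is its own form. Each vertex is within $48\mu$ of the value of its form. The sums and differences used below stay within the bounds $150\mu$ and $8$, so their forms are obtained by adding and subtracting. Two facts will be used repeatedly:
\begin{enumerate}
\item[(F1)] The coefficients in the form of a vertex sum to $1$.
\item[(F2)] The form of a vertex has no negative coefficient on a Right vertex.
\end{enumerate}

\begin{lemma}[The Encoding Is a Node System]\label{lem:system}
The graphs of all the scripts together form a node system. Two distinct nodes are more than $300\mu$ apart unless they lie in the same cluster.
\end{lemma}

\begin{proof}
Distinct records have distinct heads. So distinct vertices have distinct forms unless they share a cluster, which proves the separation claim. Arc lengths are positive by (L1) and (L2). A difference of nodes has coefficient sum $0$, whereas an integer within $60\mu$ of a node has that node's form. This proves (N2).

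For (N1), suppose $v-v'$ equals the length of an arc. We compare forms.

If the arc is an entry arc, then $v$ and $v'$ lie in one cluster. In units of $4\mu$, the offsets in a cluster are $0,1,3,7,12$. Their ten positive differences are distinct, so $(v,v')$ is an entry arc.

If the arc is $(u_\rho,f_\rho)$, the generator $u_\rho$ has coefficient $1$ in $v-v'$. It occurs in the form of no node but itself. Hence $v=u_\rho$, and then $v'=f_\rho$.

Any other arc has a form $\gamma-\gamma'$, where $\gamma'$ is its head and lies outside the clusters. This form involves no symbol $A$, and it involves exactly one Right vertex belonging to a copy. If $v$ or $v'$ were some $f_\rho$, both would have to be, in order to cancel $A$. The heads of two different records would then occur, which is impossible. So $v$ and $v'$ have forms $\gamma$ and $\gamma'$. Thus $v'$ is the head of the arc and $v$ is its tail.
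\end{proof}

Let $S$ be the subtraction set of this node system. A path in a copy is \emph{successful} if it ends at some $f_\rho$ and contains $\rho$. A \emph{Left arc} is an arc leaving a Left node.

A copy is \emph{safe for $c$} if the following holds for every unsuccessful path from its start vertex to a Left node $Y$. Whenever $b$ is $0$, the entry length of the copy, or the length of a Left arc of the path, the number $Y-c+b$ is neither dead nor a node.

\begin{lemma}[A Safe Copy]\label{lem:safe}
For every script and every $c\in S$ with $c\ge49\mu$, one of the three copies is safe for $c$.
\end{lemma}

\begin{proof}
If a copy is unsafe, then
\begin{equation}\label{eq:unsafe}
c=Y+b-v,
\end{equation}
where $Y$ and $b$ are as in the definition and $v$ is dead or a node. Suppose the first copy is unsafe. Then $c$ has a form, and this form involves at most two copies: the first one and possibly the one containing $v$. Choose a copy $C$ of our script that it does not involve. We show that \eqref{eq:unsafe} cannot hold for $C$.

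\emph{Case 1: $b$ is the length of a Left arc $(\alpha,\beta)$ of the path.} The Right vertex $\beta$ is a generator of $C$, with coefficient $-1$ in $b$. Its coefficient in $Y$ is $0$ unless $Y=f_\rho$ and $\beta$ is the head of $\rho$. But then $(\alpha,\beta)=\rho$, and the path is successful. By (F2), $\beta$ therefore has a negative coefficient in $c$. This contradicts the choice of $C$.

\emph{Case 2: $b$ is $0$ or the entry length, and $Y$ is the start vertex.} Then $Y+b$ is the node $Y$ or the root. Since $c\in S$, Lemma~\ref{lem:sizes} shows that $c$ is the length of an arc leaving that node. Entry arcs are shorter than $49\mu$, and arcs leaving $Y$ involve a generator of $C$. Both are impossible.

\emph{Case 3: $b$ is $0$ or the entry length, and $Y$ is not the start vertex.} Here $v\ne Y$, because $c>b$. Restrict all forms to the generators of $C$. The restriction for $Y$ is nonzero and differs from that for every other node, while the restriction for $b$ is zero. So $c$ involves a generator of $C$, again a contradiction.
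\end{proof}

\subsection{Playing a Script on Two Piles}

\begin{theorem}[Simulation from a Classical Start]\label{thm:simulation}
Let $m$ be the root of an encoded script. In flavor $D$ with subtraction set $S$, the classical position $(m,3\mu-1)$ is in $\oN$ if and only if Left has a winning strategy in the script.
\end{theorem}

\begin{proof}
\textbf{Suppose Left wins the script.} The form of $A$ is neither that of a node nor that of a difference of nodes, so $A\in S$. Left opens with the plug $[A,n]$.

The number $z=m-A$ is a positive multiple of $4\mu$, and by (F1) it is not a node. Lemma~\ref{lem:sizes}(a) gives the other hypotheses of Lemma~\ref{lem:bare}. Right therefore loses unless the first component of his move is an entry length.

As long as the first components follow a path, the position stands at the end of that path. Indeed, a set $J$ in \eqref{eq:history} is either $\{1\}$ or consists of at most two later moves, and by (L3) the set $\{1\}$ gives the largest first coordinate.

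Left follows her winning strategy in the chosen copy. To traverse an arc of length $a$, she plays
\begin{itemize}
\item $[a,\mu]$ if the arc leaves the start vertex;
\item $[a,\mu+j-1]$ if the arc is a record leaving layer $2j$;
\item $[a,\infty]$ otherwise.
\end{itemize}
Her first such move is an anchor. At each later Right node $X$, every recall value $X-A+b$ has a form with coefficient $-1$ on $A$ and coefficient sum $0$. It is neither dead nor a node. By Lemma~\ref{lem:anchor}, Right loses unless he keeps following arcs.

Left thus reaches a vertex listing a traversed record $\rho$. She moves to $u_\rho$, and Right must move to $f_\rho$. Let $\rho$ leave layer $2j$. Left now plays $[\infty,2\mu-j]$, which has an allowed size because $1\le j\le\mu$.

In every resulting realization, $J$ contains this last move and at most one other move. That other move has second component at most $\mu+j-1$. The first coordinate is
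\[
f_\rho-A+b=b-\operatorname{length}(\rho),
\]
where $b$ is the first component of the other move, or $0$ if there is none. The other move can only be one of Right's moves, Left's anchor, or a record leaving a layer at most $2j$. By (L1) and (L2), all of these except $\rho$ are shorter than $\rho$. Choosing $\rho$ gives $(0,0)$. This is the only realization, so Left's move is legal and wins.

\medskip
\textbf{Suppose Right wins the script.} We show that each first move $[a,t]$ leads to $\oN$.

\emph{Case 1: $t=\infty$.} The result is $(x,n)$ with $x=m-a$. If $x<4\mu$, use Lemma~\ref{lem:untouched}. Otherwise $x-4\mu$ is obtained from the guard $m-4\mu$ by the move $a$. The guard is a node without arcs, so $x-4\mu$ is neither dead nor a node. It is therefore closable. The same size takes $x$ into $[4\mu,5\mu)$, which wins by Lemma~\ref{lem:untouched}.

\emph{Case 2: $n-t$ is single.} Lemma~\ref{lem:single} applies with $z=m$.

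\emph{Case 3: $n-t$ is dead and $a=\infty$.} Only the first pile can still be played, so the game is classical. Right wins by Lemma~\ref{lem:classical}.

In the remaining cases Left has played a plug of size $c=a$.

\emph{Case 4: $c<49\mu$.} Right moves classically to the lowest start vertex, and afterwards follows arbitrary arcs by classical moves. Suppose Left faces $\{(Y,d),(Y-c,n)\}$, where $d$ is dead and $Y$ is a Left node of this copy. No node lies in $(Y-60\mu,Y)$, so (N2) gives $(Y-53\mu,Y-\mu]\subseteq S$. Thus Lemma~\ref{lem:bare} applies. Every arc leaving $Y$ is longer than $c$, so Left loses unless she follows an arc by a classical move. Such a move preserves the shape of the position. Every Right node has an outgoing arc, so Left eventually faces a node with none and loses.

\emph{Case 5: $c\ge49\mu$.} Right chooses a copy that is safe for $c$. With $b$ its entry length, he plays the anchor $[b,\mu]$. Since $b<c$, the position stands at the start vertex. He then follows his winning strategy by classical moves, and at $u_\rho$ he takes the only arc.

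The path is never successful. Among his moves only the anchor has a finite second component. By safety, no recall value at Left's turn is dead or a node. Lemma~\ref{lem:anchor} shows that each of her moves either loses or leads to a position standing at the head of an arc. His classical reply again gives a position standing at a node. She eventually faces a node with no outgoing arc and loses.
\end{proof}

\section{Quantum Leaps in Subtraction Games}\label{sec:leaps}

We use three standard results. Truth of quantified CNF formulas is \cc{PSPACE}-complete \cite{SM}. Alternating polynomial space equals \cc{EXPTIME}, and alternating time $2^{\mathrm{poly}}$ equals \cc{EXPSPACE} \cite{CKS}. Completeness is under polynomial-time many-one reductions.

\subsection{Unary Piles}

\begin{theorem}[From \cc{P} to \cc{PSPACE}]\label{thm:unary}
Fix any flavor and any width $w\ge2$, or unbounded width. Given a finite set $S$ as a list and two piles in unary, deciding the winner of the quantum subtraction game from this classical start is \cc{PSPACE}-complete. This holds even when the second pile admits at most two moves. The classical winner is computable in polynomial time.
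\end{theorem}

\begin{proof}
Classical nim-values are computed by dynamic programming. A quantum play from $(m,n)$ has at most $m+n$ moves. A position has at most $(m+1)(n+1)$ realizations, and a move is a subset of at most $m+n$ classical moves. Depth-first search therefore uses space polynomial in $m+n$.

For hardness, take a quantified CNF formula with variables $x_1,\dots,x_\nu$ in this order and at least one clause. Put $\mu=\max(\nu,2)$. We build a script in the manner of the usual reduction to \textsc{Geography} \cite{Schaefer}.

Layers $0$ and $1$ have one vertex each, joined by an arc. For $1\le j\le\nu$, layer $2j+1$ consists of the two literals of $x_j$. If $x_j$ is existential, layer $2j$ has one vertex, with arcs to both literals. If $x_j$ is universal, layer $2j$ has two vertices, with an arc from one to each literal. The arcs into literals are the records. Layer $2\nu+2$ consists of the clauses, and each clause lists the records of its literals. Each odd layer is joined completely to the next layer.

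Left sets the existential variables, while Right sets the universal variables and chooses a clause. So Left wins the script exactly when the formula is true. Encode the script as a single batch with $Z=1$. All the numbers are polynomial in the size of the formula, so $S\cap[1,m]$ can be listed in polynomial time. Apply Theorem~\ref{thm:simulation} and Lemma~\ref{lem:flavor}.
\end{proof}

\subsection{Beyond Polynomial Space}

For exponentially large scripts we must recognize $S$ without listing it. Call a family of batches \emph{succinct} if its layer counts and indices have polynomially many bits and its structure is computable in polynomial time. The latter means that we can convert between generators and indices, compute layers, test arcs and list membership, and find the records incident with a vertex. We require that at most two records meet any vertex. The size parameter is the length of the input or inputs defining the batch. The number $\mu$ also has polynomially many bits.

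We take $Z=1$ for the first batch. For each later batch we take $Z=(H+1)U$, where $U$ and the largest height $H$ are those of the preceding batch. In a sequence with one succinct batch for each input length $\ell$, the multiplier of batch $\ell$ is at least $2^\ell$ and is computable in time polynomial in $\ell$.

\begin{lemma}[Recognizing the Rules]\label{lem:decode}
For a single succinct batch, we can test whether $s$ is a node, a Left node, or a member of $S$ in time polynomial in $\log s$ and the size parameter. For a sequence with one succinct batch for each input length, we can do so in time polynomial in $\log s$.
\end{lemma}

\begin{proof}
We first find the form of $s$, if it has one. Only batches with $Z\le s$ can occur, and there are $O(1+\log s)$ of them. Round $s$ to the nearest multiple of $400\mu$. Then treat the batches from last to first. Rounding to the nearest multiple of $400\mu Z$ isolates the contribution of the current batch, which we subtract. Its balanced base-$B$ digits, after division by $400\mu Z$, give the power sums $\sigma_0,\dots,\sigma_{15}$.

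Prony's method recovers the indices. If exactly $r\le8$ indices occur, the matrix $(\sigma_{e+e'})_{0\le e,e'<r}$ is the product of a Vandermonde matrix, a nonsingular diagonal matrix, and the transposed Vandermonde matrix. So the equations
\[
\sigma_{e+r}+\sum_{e'<r}\lambda_{e'}\sigma_{e+e'}=0\qquad(0\le e<r)
\]
have a unique solution, and the indices are the roots of $T^r+\sum_{e'<r}\lambda_{e'}T^{e'}$. We try each $r$, find the integer roots, and solve for the coefficients. Finally we check the resulting form against $s$. Heights are given by explicit quadratic expressions, so all this takes polynomial time.

The form and the offset of $s$ show whether $s$ is a node, which node it is, and whether $s$ lies in a window. It remains to test whether $s=v-v'$ for nodes $v,v'$. If the form is $0$, we compare $s$ with the ten differences in a cluster. Otherwise one of $v,v'$ is a generator occurring in the form, a member of such a generator's cluster, or $f_\rho$ for a record $\rho$ incident with such a generator. There are boundedly many candidates, and each determines the other node. We test these pairs for being nodes and arcs.
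\end{proof}

\begin{theorem}[From \cc{P} to \cc{EXPSPACE}]\label{thm:binary}
Fix any flavor and any width $w\ge2$, or unbounded width. Given a Boolean circuit for $S$ and two piles in binary, deciding the winner of the quantum subtraction game from this classical start is \cc{EXPSPACE}-complete.

Moreover, there is a ruleset made up of two-pile subtraction games, with polynomial-time move functions, whose classical outcome is computable in polynomial time at every position and whose quantum lift from a classical start is \cc{EXPSPACE}-complete. This lift is not in \cc{PSPACE}.
\end{theorem}

\begin{proof}
The search in Theorem~\ref{thm:unary} uses exponential space when the piles are written in binary.

For hardness, fix an \cc{EXPSPACE}-complete language and an alternating exponential-time machine for it. We may assume that its binary choices alternate between existential and universal. For an input $\omega$, quantify these choices in order. Then quantify a computation tableau existentially, and impose the Cook--Levin clauses for acceptance. The formula is true exactly when $\omega$ is accepted. It has exponential size, and its quantifiers and literal--clause incidences are computable in time polynomial in $|\omega|$.

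Its script, built as in Theorem~\ref{thm:unary}, is a succinct batch. Let $S_\omega$ and $(m_\omega,n_\omega)$ be the resulting set and start. By Lemma~\ref{lem:decode}, a circuit for $S_\omega\cap[1,m_\omega]$ can be constructed in polynomial time. Theorem~\ref{thm:simulation} and Lemma~\ref{lem:flavor} give hardness.

For the second assertion, take the positions $(\omega,x',y')$ in which $x',y'$ are padded piles, in the sense of the proof of Lemma~\ref{lem:flavor}, projecting to $x\le m_\omega$ and $y\le n_\omega$. Moves subtract members of $S'_\omega$. This set of positions is closed under moves, and projection preserves classical outcomes. Those outcomes are computable in polynomial time by Lemmas~\ref{lem:classical} and~\ref{lem:decode}. The last assertion follows from the space hierarchy theorem.
\end{proof}

\subsection{One Fixed Subtraction Set}

\begin{theorem}[Five Pebbles Suffice]\label{thm:fixed}
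There is a polynomial-time decidable set $S$, omitting only $O(x^{1/25})$ of the integers in $[1,x]$, with the following properties for binary inputs.
\begin{enumerate}
\item[(a)] The classical outcome of $(x,y)$ with $y\le5$ is computable in polynomial time.
\item[(b)] In flavor $D$, for every width $w\ge2$, deciding the winner from the classical start $(x,5)$ is \cc{EXPTIME}-complete.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\mu=2$, so that $n=5$. Fix an \cc{EXPTIME}-complete language and an alternating polynomial-space machine for it. We may assume that its steps alternate, beginning with an existential step, and that all computations halt within an even number $T=2^{\mathrm{poly}}$ of steps. Halting configurations and invalid configuration strings repeat themselves.

The script of an input $\omega$ begins with a path through layers $0,1,2,3$. Its only record is the arc from layer $2$ to layer $3$. Each of the layers $4,\dots,4+T$ consists of all configuration strings. The vertex in layer $3$ leads to the initial configuration, and later arcs follow the machine's transitions. In the last layer, exactly the accepting configurations list the record. Left wins this script exactly when $\omega$ is accepted.

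Let batch $\ell$ contain the scripts of all inputs of length $\ell$, with $N=2^{p(\ell)}$ for a suitable strictly increasing integer polynomial $p$. Encode all batches in one node system. Lemma~\ref{lem:decode} shows that its set $S$ is polynomial-time decidable, and together with Lemma~\ref{lem:classical} it gives (a). The root of the script of $\omega$ is computable in polynomial time, so Theorem~\ref{thm:simulation} gives the hardness in (b).

Up to domination, a position reachable from $(x,5)$ is determined by the largest first coordinate for each of the six possible second coordinates. There are at most $(x+2)^6$ such positions, each with $O(x+1)$ moves. Dynamic programming puts the problem in \cc{EXPTIME}.

Finally, a forbidden size $s\le x$ has a form of weight at most $6$. Suppose this form is nonzero and consider its last batch. The indices are positive, so by the Vandermonde argument one of $\sigma_{10},\dots,\sigma_{15}$ is nonzero. That batch contributes at least $200\mu ZB^{10}$ in absolute value. Hence $x\ge B^{10}\ge N^{150}$. This batch and the earlier ones have at most $2N$ generators in total. There are therefore $O(x^{6/150})$ possible forms, and each belongs to boundedly many integers.
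\end{proof}

\section{When Quantumness Matters}\label{sec:matters}

In this section $S$ is any nonempty subtraction set, $\mu=\min S$ may equal $1$, and the flavor is $D$. We first show that our second pile cannot be made shorter.

\begin{proposition}[One Move Is Not Enough]
If $y<2\mu$, the position $(x,y)$ has the same nim-value in the classical and quantum games.
\end{proposition}

\begin{proof}
If $y<\mu$, only one pile can be played, and deleting dominated realizations gives the classical game. Suppose $y\ge\mu$, and identify every dead second pile with $0$. For $c\in S\cup\{\infty\}$, let $Q(X,c)$ consist of the nonnegative pairs among $(X,0)$ and $(X-c,y)$.

A move $[a,t]$ from $Q(X,c)$ gives $Q(X-a,c)$ if $t=\infty$. Otherwise it gives $Q(X-\min(a,c),\max(a,c))$, up to domination. The tops of the options are thus exactly the classical options of the pile $X$. By induction, $Q(X,c)$ has nim-value $g(X)$.

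The options of $(x,y)$ are the positions $(x-a,y)$ and $Q(x,a)$. The latter have the same value as the classical options that use the second pile. Induction on $x$ completes the proof.
\end{proof}

\begin{proposition}[A Dichotomy]
The classical and quantum outcomes agree at every classical position, on any number of piles, if and only if no pile has nim-value $2$. If $x$ is the smallest pile of nim-value $2$, then $(x,x)$ is in $\oP$ classically and in $\oN$ quantumly.
\end{proposition}

\begin{proof}
If the value $2$ never occurs, all values are $0$ or $1$, and every move flips the nim-sum. A quantum play ends only when every realization is terminal. The initial nim-sum therefore determines the parity of its length, as in \cite[Section 5]{BFT20}.

Otherwise let $x$ be the smallest pile of value $2$. Smaller piles have values $0$ or $1$, so every move from them flips the value. Choose $s,s'\in S$ with $g(x-s)=0$ and $g(x-s')=1$. The pile $x-s'-\mu$ has value $0$ and is an option of $x-\mu$. Hence $g(x-\mu)=1$. If $x-s\ge\mu$, then $x-s-\mu$ would be an option of $x-\mu$ with value $1$. So $s>x-\mu$.

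From $(x,x)$ play $[\mu,\mu]$, reaching $\{(x-\mu,x),(x,x-\mu)\}$. This generalizes the winning move at $(2,2)$ in \textsc{Quantum Nim} \cite{DM}. Let the reply be $[a,t]$.

If $a\le x-\mu$, remove $s$ from the second pile. Only $(x-\mu-a,x-s)$ survives. Its first pile has value $0$ and its second is dead, so it is in $\oP$. The case $t\le x-\mu$ is symmetric. Otherwise each of the at most two realizations has one dead pile and one pile of size $x-\mu$. Removing $\mu$ from the latter in one realization collapses the other realization. What remains is a dead pile and a pile of value $0$.
\end{proof}

\section{Extensions and Open Questions}

Our proofs use forbidden sizes to confine the first pile to a graph. Theorem~\ref{thm:fixed} needs only a sparse set of them, but the method gives nothing when every size is allowed. The following question from \cite{BFT20} therefore remains.

\begin{openquestion}[No Forbidden Sizes]
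What is the complexity of \textsc{Quantum Nim} from a classical start?
\end{openquestion}

The memory in Theorem~\ref{thm:binary} comes from a smallest move size that grows with the instance. For a fixed set $S$, a large second pile admits many moves, and our endgame analysis no longer applies.

\begin{openquestion}[Exponential Space with Fixed Rules]
Is there one subtraction set with polynomial-time computable nim-values whose two-pile quantum game is \cc{EXPSPACE}-complete from a classical start?
\end{openquestion}

Finally, the fixed set of Theorem~\ref{thm:fixed} is infinite.

\begin{openquestion}[Finite Subtraction Sets]
Can a fixed finite subtraction set give an intractable quantum game from a classical start on two binary piles?
\end{openquestion}

\begin{thebibliography}{99}
\bibitem{WW} E. R. Berlekamp, J. H. Conway, and R. K. Guy. \emph{Winning Ways for Your Mathematical Plays}, volume 1. A K Peters, 2001.

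\bibitem{BFT20} K. Burke, M. Ferland, and S.-H. Teng. Quantum combinatorial games: Structures and computational complexity. arXiv:2011.03704, 2020.

\bibitem{BFT21} K. Burke, M. Ferland, and S.-H. Teng. Transverse Wave: An impartial color-propagation game inspired by social influence and Quantum Nim. arXiv:2101.07237, 2021.

\bibitem{BFT22} K. Burke, M. Ferland, and S.-H. Teng. Quantum-inspired combinatorial games: Algorithms and complexity. In \emph{FUN 2022}, LIPIcs 226, 11:1--11:20, 2022.

\bibitem{CKS} A. K. Chandra, D. C. Kozen, and L. J. Stockmeyer. Alternation. \emph{J. ACM}, 28(1):114--133, 1981.

\bibitem{DM} P. Dorbec and M. Mhalla. Toward quantum combinatorial games. arXiv:1701.02193, 2017.

\bibitem{Ferguson} T. S. Ferguson. On sums of graph games with last player losing. \emph{Internat. J. Game Theory}, 3:159--167, 1974.

\bibitem{GV} V. Gurvich and M. Vyalyi. Computational hardness of multidimensional subtraction games. arXiv:2001.03962, 2020.

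\bibitem{LHF} U. Larsson, P. Hegarty, and A. S. Fraenkel. Invariant and dual subtraction games resolving the Duch\^ene--Rigo conjecture. \emph{Theoret. Comput. Sci.}, 412:729--735, 2011.

\bibitem{LW} U. Larsson and J. W\"astlund. From heaps of matches to the limits of computability. \emph{Electron. J. Combin.}, 20(3):P41, 2013.

\bibitem{Schaefer} T. J. Schaefer. On the complexity of some two-person perfect-information games. \emph{J. Comput. System Sci.}, 16(2):185--225, 1978.

\bibitem{SWS} D. Scholten, B. Westerbaan, and S. Samardjiska. Quantum combinatorial games. arXiv:2607.06550, 2026.

\bibitem{Siegel} A. A. Siegel. \emph{Finite Excluded Subtraction Sets and Infinite Modular Nim}. M.Sc. thesis, Dalhousie University, 2005.

\bibitem{SS} D. Sleator and M. Slusky. Subtraction games with FES sets of size 3. arXiv:1201.3299, 2012.

\bibitem{SM} L. J. Stockmeyer and A. R. Meyer. Word problems requiring exponential time. In \emph{STOC 1973}, pages 1--9, 1973.
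\end{thebibliography}

\end{document}
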